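# Minimax Estimation of a Jump in the Variance Function in Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a variance function that jumps when one of $d\ge2$ covariates crosses a threshold in a random design regression model. The mean and the design density are unknown and Hölder of a common order $\alpha$. The variance is Hölder of order $\beta$ apart from the jump, and the errors have bounded fourth moments. For all $\alpha,\beta>0$ we find the minimax rate for the jump size, with the threshold known or unknown. We also find the minimax rate for the threshold, except when the jump is within a constant factor of two critical values. The rates contain a new term, which is attained by products of undersmoothed residuals. Because of it, in high dimension the jump can be easier to estimate, by a power of $n$, than even a constant variance. For some smoothness orders, the risk for the threshold falls by a power of $n$ when the jump is multiplied by a constant.

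KEY WORDS. *Change point; Curse of dimensionality; Jump size; Minimax rate; Random design; Variance function.*

## 1. Introduction

A rough regression function can be mistaken for noise, and this limits the accuracy of any variance estimator. The effect was studied by Hall and Carroll (1989), and its exact order was found by Wang et al. (2008) for fixed design and by Shen et al. (2020) for univariate random design. With $d>4\alpha$ random covariates and a mean of smoothness $\alpha$, the benchmark for a constant variance is $n^{-4\alpha/(d+4\alpha)}$; see Robins et al. (2008). Aronow and Lopatto (2026) and Dobriban et al. (2026) treat rough design densities, for which the rate can be slower still. All of these exponents tend to zero as $d$ grows.

This paper asks how far the same obstacle affects a discontinuity of the variance. The model is

$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i,\qquad X_i=(T_i,Z_i)\in[0,1]\times[0,1]^{d-1},\quad i=1,\ldots,n,\tag{1}$$

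where $v$ jumps as $T$ crosses a point $\tau$. Kang and Huh (2002) considered $d=1$, a fixed jump, and Lipschitz mean and design density. Following Müller (1992) and Loader (1996), they subtracted two one-sided smoothers of squared residuals, and they located $\tau$ at the rate $n^{-1}$. Huh (2005) worked with the second moment function instead. For volatility jumps in time, where the mean is negligible, Bibinger, Jirak and Vetter (2017) found the minimax detection boundary. We know of no minimax result for a variance jump under an unknown multivariate mean.

The jump is a difference of two values of $v$, so one might expect it to have the same minimax rate as those values. We show that this is false. A rough mean can imitate extra variance, but it cannot switch the imitation on abruptly. For example, let the mean and the design density be Lipschitz, let $v$ be a function of $T$ of smoothness two plus a step at a known $\tau$, and let $d\ge6$. Each one-sided limit then has minimax rate $n^{-4/(d+5)}$, whereas their difference has minimax rate $n^{-(d+1)/(3d)}$.

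We obtain matching upper and lower bounds for all smoothness orders, assuming that the design density is as smooth as the mean. The same mechanism can make the minimax exponent for $\tau$ a discontinuous function of the jump exponent.

Several tools are borrowed. Close pairs are used by Robins et al. (2008) and Shen et al. (2020). Products of separately fitted, undersmoothed residuals are used by Newey and Robins (2018) and McClean et al. (2024), and twicing by Newey, Hsieh and Robins (2004). Hiding variance in a random mean with matched moments comes from Wang et al. (2008) and Shen et al. (2020). The second moment method for mixtures is standard (Ingster and Suslina, 2003).

Two steps are new. First, the bias of residual products has a small Hölder norm, so it cancels across $\tau$ far below its own size. Second, a prior whose correlation length *increases* towards $\tau$ shows that no further gain is possible.

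## 2. Estimators and theoretical properties

For $s>0$, let $\|F\|_s$ be the largest of the supremum norms on $\mathbb R^d$ of the derivatives of $F$ of order at most $\lceil s\rceil-1$, and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. A function on $[0,1]^d$ satisfies a bound on this norm if it has an extension that does.

Fix $d\ge2$, $1\le k\le d$, $\alpha,\beta>0$ and $L\ge3$. Write $x=(t,z)$ and $z_0=(1/2,\ldots,1/2)$. The observations are independent and identically distributed, and satisfy the following conditions.

(A.1) $v(x)=v_0(x)+J(z)1(t>\tau)\ge0$, where $\tau\in[1/4,3/4]$ and $\|v_0\|_\beta,\|J\|_\beta\le L$. Both $v_0$ and $J$ depend only on the first $k$ coordinates of $x$. The jump size is $\Delta=J(z_0)$.

(A.2) The design density satisfies $f\ge1/L$ on $[0,1]^d$ and $\|f\|_\alpha\le L$.

(A.3) $\|m\|_\alpha\le L$.

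(A.4) $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$ and $E(\varepsilon^4|X)\le L$.

Call this class $\mathcal P$. When $k=d$ the variance may depend on every covariate. When $k=1$ it depends on $t$ alone and $J$ is constant. For $\beta\le1$, (A.1) says, up to the value of $L$, that $v$ is Hölder on each side of $\tau$. For $\beta>1$ it is a "smooth function plus step" condition, as in Müller (1992).

The estimators are tuned to a target accuracy $\theta\in(0,1]$. Put

$$\rho_n=n^{-1/d},\quad w=\theta^{1/\beta},\quad b=\theta^{1/(2\alpha)},\quad h_*=b^2/\rho_n,\quad N=n\theta^2w^{k-1},\quad \pi=1\wedge nb^d.\tag{2}$$

We use a window half-width $h$, a bandwidth $\rho$ and a confidence parameter $\lambda$, subject to the following condition.

(A.5) $h\le w$, $\;1\le\lambda\le Nh\,n\rho^d$, and one of the following holds:

- (R) $\rho=\rho_n$ and $h\le h_*$;
- (P) $\rho=b\wedge\rho_n$ and $h\ge\rho$.

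Let $K$ be a bounded symmetric kernel on $[-1,1]^d$ with integral one and vanishing moments of orders $1,\ldots,\lceil\alpha\rceil$, and let $K_\rho=\rho^{-d}K(\cdot/\rho)$. Draw an independent Poisson variable $n'$ with mean $\nu=n/2$ and use the first $n'$ observations. If $n'>n$, return zero. Our losses are convex, so averaging over $n'$ removes this randomization at no cost.

For a weight function $\psi$, in case (R) we use the residual products

$$U(\psi)=\nu^{-3}\sum_{i,j,l\text{ distinct}}\psi(X_i)K_\rho(X_i-X_j)K_\rho(X_i-X_l)(Y_i-Y_j)(Y_i-Y_l).\tag{3}$$

This is a weighted sum of squared Nadaraya–Watson residuals, with denominators cleared and diagonal terms removed. Each residual uses a bounded expected number of neighbours. In case (P) we use the pair differences

$$U(\psi)=\nu^{-2}\sum_{i\ne j}W_\psi(X_i,X_j)\frac{(Y_i-Y_j)^2}{2},\tag{4}$$

where

$$W_\psi(x,y)=\{\psi(x)+\psi(y)\}K_\rho(x-y)-\int\psi(u)K_\rho(u-x)K_\rho(u-y)\,du.$$

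In either case, $V(\psi,F)$ denotes the same sum with $(Y_i-Y_j)(Y_i-Y_l)$ or $(Y_i-Y_j)^2/2$ replaced by $F(X_i)$. Partition $\mathbb R^d$ into a grid of cubes $S$ of side $\rho$. Define $U^*(\psi)$ by clipping each $U(\psi1_S)$ to $[-\theta/\lambda,\theta/\lambda]$ and summing over $S$. Define $V^*$ in the same way.

The window centred at $s$ is

$$Q_s=[s-h,s+h]\times[\tfrac12-w,\tfrac12+w]^{k-1}\times[\tfrac14,\tfrac34]^{d-k}.$$

Let $q_s$ be the vector of monomials of degree less than $\beta$ in $(t-s)/h$ and $(x_i-1/2)/w$, $2\le i\le k$, with the constant listed first. Let $\psi_s=q_s1_{Q_s}/|Q_s|$, and let $\Pi$ select the coordinates whose monomials do not involve $t$. Applying $U^*$ and $V^*$ entrywise, set

$$\widehat v(s)=\Pi\,V^*(\psi_s,q_s^{\top})^{-1}U^*(\psi_s),$$

or zero if the matrix is singular. With $\ell=\lceil\alpha\vee\beta\rceil$, the difference between the extrapolations from the right and from the left is

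$$\widehat{\mathbf J}_A(s)=\sum_{l=1}^{\ell}(-1)^{l+1}\binom{\ell}{l}\{\widehat v(s+lAh)-\widehat v(s-lAh)\}.\tag{5}$$

Let $A_0=4\ell+3$, and let $\tilde s$ maximize the Euclidean norm $|\widehat{\mathbf J}_4(s)|$ over $h\mathbb Z\cap[1/5,4/5]$. The jump size estimator $\widehat\Delta$ is the first coordinate of $\widehat{\mathbf J}_4(\tau)$ if $\tau$ is known, and of $\widehat{\mathbf J}_{A_0+3}(\tilde s)$ otherwise. It is clipped to $[-L,L]$.

To locate $\tau$ to a precision $\delta$, use $(h,\lambda)=(2^j\delta,2^j)$ for $0\le j\le j_*$, where $3\log n\le2^{j_*}<6\log n$. Let $s_{j_*}$ be the maximizer $\tilde s$ at level $j_*$. At each level $j<j_*$, let $s_j$ maximize $|\widehat{\mathbf J}_4|$ over the points of $2^j\delta\mathbb Z$ within $(2A_0+1)2^j\delta$ of $s_{j+1}$. Put $\widehat\tau=s_0$.

The tuning constants are specified in Section 4. The results involve three rates:

$$r_O(\lambda)=\Big(\frac{\lambda}{n}\Big)^{\frac1{2+k/\beta}},\qquad r_P(\lambda)=\Big(\frac{\lambda}{n^2}\Big)^{\frac1{2+d/(2\alpha)+k/\beta}},\qquad r_R(\lambda)=\Big(\frac{\lambda}{n^{1+1/d}}\Big)^{\frac1{2+1/\alpha+(k-1)/\beta}}.$$

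The first is the oracle rate for a known mean, the second is the rate of close pairs, and the third is new. Put

$$r_n(\lambda)=r_O(\lambda)\vee\{r_P(\lambda)\wedge r_R(\lambda)\}.\tag{6}$$

All statements are for sufficiently large $n$, with constants depending only on $(d,k,\alpha,\beta,L)$. Infima are over all estimators. Every lower bound holds already for the uniform design with standard normal errors independent of $X$.

**Theorem 1.** *Assume (A.1)–(A.4). Then*

$$\inf_{\tilde\Delta}\sup_{\mathcal P:\ \tau=1/2}E|\tilde\Delta-\Delta|\asymp r_n(1),\qquad \inf_{\tilde\Delta}\sup_{\mathcal P}E|\tilde\Delta-\Delta|\asymp r_n(\log n).$$

*Both rates are attained by $\widehat\Delta$.*

For comparison we record the cost of estimating the variance itself. These exponents have the form familiar from Robins et al. (2008) and Shen et al. (2020), but we need them for the present class.

**Proposition 1.** *Assume (A.1)–(A.4) with $\tau=1/2$.*

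*(i) If $\beta\ge2\alpha$, the minimax absolute risk for either limit $v(\tau\pm,z_0)$ is of order $r_O(1)\vee r_P(1)$.*

*(ii) If $d>4\alpha$ and $v$ is known to be constant, the minimax absolute risk for $v$ is at least $cn^{-4\alpha/(d+4\alpha)}$.*

For fixed $\alpha$, $\beta$ and $k$, the exponents of $r_O$ and $r_R$ stay away from zero as $d$ grows. This gives the following consequence.

**Corollary 1.** *Fix $\alpha$, $\beta$ and $k$, and assume (A.1)–(A.4). For all large $d$, the minimax risk for $\Delta$ with $\tau$ unknown is smaller, by a power of $n$, than the minimax risk for a constant variance.*

We next consider the location. For $0<\Delta_0\le1$, let

$$\mathcal R_n(\Delta_0)=\inf_{\tilde\tau}\sup_{\mathcal P:\ |\Delta|\ge\Delta_0}E|\tilde\tau-\tau|,\qquad \delta_n(\Delta_0)=\frac1{n\Delta_0^{2+(k-1)/\beta}}.$$

**Theorem 2.** *Assume (A.1)–(A.4), and evaluate all rates at $\lambda=\log n$. There are constants $0<c<1<C$ such that, uniformly in $\Delta_0\in(0,1]$:*

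*(i) if $\Delta_0\ge C(r_O\vee r_R)$, then $\mathcal R_n(\Delta_0)\asymp\delta_n(\Delta_0)$;*

*(ii) if $Cr_n\le\Delta_0\le cr_R$, then $\mathcal R_n(\Delta_0)\asymp\delta_n(\Delta_0)\max\{1,\ n^{-1}\Delta_0^{-d/(2\alpha)}\}$;*

*(iii) if $\Delta_0\le cr_n$, then $\mathcal R_n(\Delta_0)\asymp1$.*

*The rates in (i) and (ii) are attained by $\widehat\tau$.*

The three cases cover every $\Delta_0$ outside $(cr_n,Cr_n)$ and $(cr_R,Cr_R)$. For a fixed jump, (i) gives the classical rate $n^{-1}$. The rates in (i) and (ii) need not join. Put

$$\mu=2+4\alpha+2\alpha(k-1)/\beta,\qquad \kappa=(d+1-\mu)/d.$$

**Corollary 2.** *In the setting of Theorem 2, suppose that $\kappa>0$ and $r_R/r_n\to\infty$. Then*

$$\frac{\mathcal R_n(cr_R)}{\mathcal R_n(Cr_R)}\asymp\Big(\frac{n^\kappa}{\log n}\Big)^{d/\mu}.$$

The reason is that very thin windows and wide windows can both reveal a jump that windows of intermediate width miss. Once the thin windows succeed, they give the oracle precision.

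**Remark.** *The estimators use $\alpha,\beta,k,L$, and $\widehat\tau$ also uses $\Delta_0$. They do not use $f$, $m$ or the error law. We do not treat adaptation, curved boundaries, or design densities rougher than the mean.*

## 3. Numerical values of the exponents

The table gives the exponent $a$ in $n^{-a}$ for four settings, with logarithms ignored. The entries are computed from Section 2 and are not simulation results.

| | $d$ | $k$ | $\alpha$ | $\beta$ | $r_O$ | $r_P$ | $r_R$ | One-sided limit | Jump |
|---|---|---|---|---|---|---|---|---|---|
| (a) | 3 | 1 | 1 | 2 | .400 | .500 | .444 | .400 | .400 |
| (b) | 20 | 1 | 1 | 2 | .400 | .160 | .350 | .160 | .350 |
| (c) | 10 | 10 | 1/4 | 2 | .143 | .074 | .105 | .074 | .105 |
| (d) | 2 | 1 | 1/8 | 1 | .333 | .182 | .150 | .182 | .182 |

In (a) the unknown mean does not affect the rate. In (b) and (c) the new term decides it, while a constant variance has exponent at most $.167$ and $.091$, respectively. In (c) the variance depends on all covariates.

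Setting (d) illustrates Corollary 2. For $\Delta_0=n^{-a}$, the location risk is of order $n^{-(1-2a)}$ if $0\le a<3/20$, and of order $n^{-(2-10a)}$ if $3/20<a<2/11$. Its exponent therefore drops from $0.7$ to $0.5$ at $a=3/20$.

## 4. Proofs

Positive constants $c,C,\eta$ may change from line to line. Put

$$I_R=N(w\wedge h_*),\qquad I_P=Nw\pi.$$

The quantities $Nw$, $Nw\,nb^d$ and $Nh_*$ are increasing power functions of $\theta$. They equal $\lambda$ at $r_O(\lambda)$, $r_P(\lambda)$ and $r_R(\lambda)$, respectively. Also $\pi\le b/\rho_n$. Hence

$$I_R\vee I_P=\lambda\ \text{ at }\theta=r_n(\lambda),\qquad\text{and}\qquad I_P\le I_R\ \text{ if }w\le b.\tag{7}$$

Direct substitution gives $Nh_*=n^\kappa(b/\rho_n)^\mu$, so Corollary 2 follows from Theorem 2. If $b<\rho_n$, then also $(N\pi b)^{-1}=(\rho_n/b)^{d-1}/(Nh_*)$. Consequently, when $b<\rho_n$ and $\theta\le r_R(\log n)$,

$$\begin{cases}Nh_*\le1\ \text{ and }\ (N\pi)^{-1}\ge b,&\kappa\le0,\\ Nh_*\le\log n\ \text{ and }\ (N\pi)^{-1}\ge n^\eta b,&\kappa>0.\end{cases}\tag{8}$$

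### 4.1. Upper bounds

Since $P(n'>n)\le e^{-cn}$, we may treat the sample as a Poisson process. We take $\theta\le\theta_0$, where $\theta_0$ is a small constant. All window centres then lie in $[1/8,7/8]$, and all windows stay a fixed distance from the boundary of the cube.

**Lemma 1.** *Assume (A.1)–(A.5). For each $s$ and $\omega\ge1$, with probability at least $1-Ce^{-\omega\lambda}$, all entries of $U^*(\psi_s)-EU(\psi_s)$ and $V^*(\psi_s,q_s^\top)-EV(\psi_s,q_s^\top)$ are at most $C\omega\theta$ in absolute value.*

On this event we call the window *$\omega$-good*.

*Proof.* Let $\psi$ be an entry of $\psi_s$. Write $\xi_S=U(\psi1_S)=\nu^{-p}\sum G_S$, a sum over distinct $p$-tuples, where $p=3$ in (R) and $p=2$ in (P).

Only observations in the cube of side $3\rho$ concentric with $S$ enter this sum. Their number $n_S$ is Poisson with bounded mean, because $n\rho^d\le1$. For $p$ independent observations, the fourth moment bound gives

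$$EG_S^2\le C\rho^{-d(p-1)}\int_S\psi^2.$$

For the integral term in $W_\psi$, this uses the Cauchy–Schwarz inequality.

Now $\xi_S^2\le\nu^{-2p}n_S^p\sum G_S^2$. The multivariate Mecke formula for sums over distinct Poisson points (Last and Penrose, 2017, Chapter 4) gives

$$E\xi_S^2\le\nu^{-p}E(n_S+p)^p\,EG_S^2\le\frac{C}{n^2\rho^d}\int_S\psi^2,$$

where we used $n\rho^d=1$ when $p=3$. Since $\int\psi^2\le C/(hw^{k-1})$, (A.5) yields $\sum_SE\xi_S^2\le C\theta^2/\lambda$.

Clipping therefore changes the total mean by at most $(\lambda/\theta)\sum_SE\xi_S^2\le C\theta$. The cubes split into $3^d$ classes, within each of which the $\xi_S$ are independent. In each class the clipped terms are bounded by $\theta/\lambda$ and have total variance at most $C\theta^2/\lambda$. Bernstein's inequality gives the claim for $U^*$.

The same proof applies to $V^*$, since $q_s$ is bounded wherever it is evaluated. In case (P) this uses $\rho\le h\le w$. ∎

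Let $\mathbf J$ be the coefficient vector, in the monomials $\Pi q_s$, of the Taylor polynomial of $J$ at $z_0$ of degree $\lceil\beta\rceil-1$. Its first coordinate is $\Delta$.

**Lemma 2.** *Assume (A.1)–(A.5). Let $A\in\{4,A_0+3\}$ and $\omega\theta\le\theta_0$, and suppose that the windows in (5) are $\omega$-good. Then:*

*(a) $|\widehat{\mathbf J}_A(s)-\mathbf J|\le C_1\omega\theta$ if $|s-\tau|\le(A-3)h$;*

*(b) $|\widehat{\mathbf J}_A(s)|\le C_1\omega\theta$ if $|s-\tau|\ge(\ell A+3)h$;*

*(c) $|\widehat{\mathbf J}_A(s)|\le C_1(|\mathbf J|+\omega\theta)$ in all cases.*

*Proof.* Write $F^\circ=F-K_\rho*F$. Then $\|F^\circ\|_\infty\le C\rho^\alpha\|F\|_\alpha$ and $\|F^\circ\|_\alpha\le C\|F\|_\alpha$. We also use the product inequality

$$\|FG\|_\alpha\le C(\|F\|_\infty\|G\|_\alpha+\|F\|_\alpha\|G\|_\infty);$$

see Hörmander (1976, Appendix A).

*Means in case (R).* The conditional mean of $(Y_i-Y_j)(Y_i-Y_l)$ is $v(X_i)+\{m(X_i)-m(X_j)\}\{m(X_i)-m(X_l)\}$. Hence $EV(\psi,F)=\int\psi Fg$ with $g=f(K_\rho*f)^2$, and

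$$EU(\psi)=EV(\psi,v)+\int\psi B,\tag{9}$$

where $B=f\{(mf)^\circ-mf^\circ\}^2$. The function in braces has supremum norm $O(\rho^\alpha)$ and bounded Hölder norm. The product inequality gives the key bound

$$\|B\|_\alpha\le C\rho^\alpha,\qquad \|g\|_\alpha\le C.\tag{10}$$

*Means in case (P).* For bounded $F$ and $G$,

$$\iint W_\psi(x,y)F(x)G(y)\,dx\,dy=\int\psi\,(FG-F^\circ G^\circ).$$

Thus $EV(\psi,F)=\int\psi\{Fg-(Ff)^\circ f^\circ\}$ with $g=f^2$. By the symmetry of $W_\psi$, (9) holds with

$$B=\{(mf)^\circ\}^2-(m^2f)^\circ f^\circ,\qquad \|B\|_\infty\le C\rho^{2\alpha}\le C\theta.$$

*The local fit.* In both cases $g\ge c$ on the windows. The matrix $\Gamma_s=EV(\psi_s,q_s^\top)$ equals $|Q_s|^{-1}\int_{Q_s}q_sq_s^\top g$ in case (R), and differs from it by $O(\rho^\alpha)$ in case (P). So $\Gamma_s^{-1}$ is bounded. If $\theta_0$ is small, then on an $\omega$-good window

$$\widehat v(s)=\mathcal L_s(v)+\phi(s)+O(\omega\theta),$$

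where

$$\mathcal L_s(F)=\Pi\Gamma_s^{-1}EV(\psi_s,F),\qquad \phi(s)=\Pi\Gamma_s^{-1}\int\psi_sB.$$

The contrast (5) annihilates polynomials in the window centre of degree less than $\ell$. We apply it to each term.

*The term $\phi$.* In case (P), $|\phi|\le C\theta$. In case (R), the functions $s\mapsto\Gamma_s$ and $s\mapsto\int\psi_sB$ are integrals of translates of $g$ and $B$ against fixed weights of bounded $L_1$ norm. By (10), $\phi$ has $\alpha$-Hölder norm at most $C\rho_n^\alpha$ on $[1/8,7/8]$. Its contribution to (5) is therefore at most

$$C(\rho_nh)^\alpha\le C(\rho_nh_*)^\alpha=C\theta.$$

*The term $\mathcal L_s(v)$.* We have $|\mathcal L_s(F)|\le C\sup|F|$, where the supremum is over $|t-s|\le2h$ and $|x_i-1/2|\le2w$, $2\le i\le k$. If $F$ is in the span of $q_s$, then $\mathcal L_s(F)$ is the coefficient vector of $F(s,\cdot)$. For a fixed polynomial $F$, this vector is a polynomial in $s$ of degree less than $\ell$.

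On all the windows in (5), $v_0$ is within $Cw^\beta=C\theta$ of a single Taylor polynomial. It therefore contributes $O(\theta)$. Finally, $\mathcal L_s\{J1(t>\tau)\}$ equals $\mathbf J+O(\theta)$ if $s\ge\tau+3h$, vanishes if $s\le\tau-3h$, and is always $O(|\mathbf J|+\theta)$. The coefficients $(-1)^{l+1}\binom{\ell}{l}$ sum to one, and (a)–(c) follow. ∎

*Proof of the upper bounds in Theorem 1 and Proposition 1(i).* Take $\theta=r_n(\lambda)$. If $I_R\ge I_P$, use (R) with $h=w\wedge h_*$. Otherwise $w>b$ by (7), and we use (P) with $h=w$. In either case (A.5) holds, by (7).

For known $\tau$, take $\lambda=1$. Lemmas 1 and 2(a) give $P(|\widehat\Delta-\Delta|>C\omega\theta)\le Ce^{-\omega}$ for $1\le\omega\le\theta_0/\theta$. Clipping extends this to all $\omega\ge1$. Integration gives risk $O(\theta)$.

For unknown $\tau$, take $\lambda=3\log n$. Since $h\ge1/N\ge1/n$, all grid windows are 1-good with probability $1-O(n^{-2})$. Work on this event. If $|\mathbf J|>2C_1\theta$, then (a) and (b) force $|\tilde s-\tau|<A_0h$, and (a) with $A=A_0+3$ gives $|\widehat\Delta-\Delta|\le C\theta$. If $|\mathbf J|\le2C_1\theta$, the same bound follows from (c). Finally, $r_n(3\log n)\asymp r_n(\log n)$.

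For Proposition 1(i), take $\theta=r_O(1)\vee r_P(1)$, so that $I_P=1$. Since $\beta\ge2\alpha$ gives $w\ge b$, we may use (P) with $h=w$ and $\lambda=1$. Here $\phi$ itself is $O(\theta)$. The argument for known $\tau$ therefore applies separately to each one-sided extrapolation in (5), clipped to $[0,2L]$. ∎

*Proof of the upper bounds in Theorem 2.* Part (iii) is trivial. For the others take $\theta=\Delta_0/C_2$, with $C_2>2C_1\vee\theta_0^{-1}$, and take the constant $C$ of the theorem large. We first check (A.5) at every level.

In (i), $I_R\ge6\log n$. We take $\delta=1/N$ and use (R) throughout.

In (ii), $r_n<r_R$, so $r_n=r_O\vee r_P$ and $I_P\ge6\log n$. We take $\delta=1/(N\pi)$. If $b<\rho_n$, then $\delta\ge b$ by (8), and (P) applies throughout. If $b\ge\rho_n$, then $\pi=1$ and $h_*\ge\rho_n$. In that case we use (R) when $h\le\rho_n$ and (P) otherwise.

Let $\mathcal E_{j_*}$ be the event that all grid windows at the top level are 1-good. It has probability $1-O(n^{-2})$ and implies $|s_{j_*}-\tau|\le A_02^{j_*}\delta$.

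For $j<j_*$, let $\mathcal E_j$ be the event that the level-$j$ grid windows centred within $(4A_0+1+4\ell)2^j\delta$ of $\tau$ are 1-good. There are boundedly many of them, so $P(\mathcal E_j^c)\le Ce^{-2^j}$.

Suppose that $|s_{j+1}-\tau|\le A_02^{j+1}\delta$. The search at level $j$ then includes a point within $2^j\delta$ of $\tau$, and it uses only windows covered by $\mathcal E_j$. On $\mathcal E_j$, Lemma 2 gives $|s_j-\tau|\le A_02^j\delta$. By construction, $|s_0-s_{j+1}|\le C2^j\delta$ always. Considering the highest level that fails, we obtain

$$E|\widehat\tau-\tau|\le C\delta\Big(1+\sum_{j\ge0}2^je^{-2^j}\Big)+Cn^{-2}\le C\delta.$$

Since $\theta\asymp\Delta_0$, this is the stated rate. ∎

### 4.2. Lower bounds

From now on the design is uniform and the errors are independent standard normal. Write TV for total variation distance, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. The distance between two joint laws is the expected distance between their conditional laws given the design.

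We use Le Cam's bound in the following form. If two priors separate a parameter by $a$ and their mixtures have TV at most $1/2$, the minimax absolute risk is at least $a/8$. We also use

$$\mathrm{TV}\{\mathcal N(0,\Sigma+\Lambda),\mathcal N(0,\Sigma)\}\le C\|\Lambda\|_F\quad\text{if }\Sigma\succeq I/4,\ \|\Lambda\|_{op}\le1/8,\tag{11}$$

which follows from Pinsker's inequality.

Fix a smooth nondecreasing $H$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, and write $H_{\tau,h}(t)=H\{(t-\tau)/h\}$. Fix a smooth $\chi_0$ with values in $[0,1]$, support in $[-1,1]$ and $\chi_0(0)=1$. Put

$$\chi(z)=\prod_{i=2}^k\chi_0\{(x_i-1/2)/w\}.$$

Let $\gamma>0$ be a small constant. In the norm and distance bounds below, $C$ does not depend on $\gamma$.

Say that $F$ has *size $a$ at scale $h\le1$* if its derivatives of each order $i\le\ell$ are bounded by $Cah^{-i}$. This implies $\|F\|_s\le Cah^{-s}$ for $s\le\ell$.

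Let $\Omega$ be the event that every axis-parallel cube of side $4\rho_n$ contains at most $C\log n$ design points. A binomial tail bound and a union bound over a grid give $P(\Omega)\to1$.

**Lemma 3.** *Suppose that $\theta\ge1/n$ and $b<\rho_n$, and put $e=b\wedge w$. Let $v=v^*+u'+u''$, where $1\le v^*\le2$ and:*

- *$u'$ is either zero or $\gamma\theta\chi(z)\{1(t>\tau)-H_{\tau,e}(t)\}$;*
- *$|u''|\le\gamma\theta$, and $u''$ has size $\gamma\theta$ at scale $b$.*

*For small $\gamma$ there is a prior on $\{m:\|m\|_\alpha\le L\}$ under which, uniformly on $\Omega$, the conditional law of $(Y_1,\ldots,Y_n)$ is within $o(1)$ in TV of $\mathcal N(0,\Sigma^*+\Lambda'+\Lambda'')$. The matrix $\Sigma^*\succeq I$ does not depend on $u'$ or $u''$, and*

$$E\|\Lambda'\|_F^2\le C\gamma^2I_R,\qquad E\|\Lambda''\|_F^2\le Cn\pi\int_{[0,1]^d}(u'')^2.\tag{12}$$

*On $\Omega$, both $\Lambda'$ and $\Lambda''$ have operator norm at most $C\theta\log^2n$. The entry $\Lambda'_{ii'}$ vanishes unless $u'\not\equiv0$ and $T_i$ or $T_{i'}$ is within $e$ of $\tau$. The entry $\Lambda''_{ii'}$ vanishes unless $u''(X_i)$ or $u''(X_{i'})$ is nonzero.*

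*Proof. Layers.* Put $h_j=2^jh_*$, and consider the indices $j\ge0$ with $h_j<e$. There are $O(\log n)$ of them, possibly none. If $u'\not\equiv0$, write $u'=u_c+\sum_ju_j$, where

$$u_c=\gamma\theta\chi\{1(t>\tau)-H_{\tau,h_*\wedge e}\},\qquad u_j=\gamma\theta\chi\{H_{\tau,h_j}-H_{\tau,h_{j+1}\wedge e}\}.$$

If $u'\equiv0$, set these functions to zero. Each $u_j$ is bounded by $\gamma\theta$, has size $\gamma\theta$ at scale $h_j$, and is supported in a set of volume at most $Ch_jw^{k-1}$ within the cube. Give it the correlation length and amplitude

$$\sigma_j=2^{-3j/4}\rho_n,\qquad a_j=(2\gamma)^{1/2}2^{-j\alpha/8}\sigma_j^\alpha.$$

Since $h_j<b$, we have $2^{-j}\rho_n>b$. Therefore $h_j\le\sigma_j$ and $a_j^2\ge2\gamma\theta$. Add one further layer, indexed by $\sharp$, with $u_\sharp=u''$, $h_\sharp=\sigma_\sharp=b$ and $a_\sharp^2=2\gamma\theta$.

*The prior.* Take a smooth $\varphi$ supported in $[-1,1]^d$ with $\sum_{\iota\in\mathbb Z^d}\varphi^2(x-\iota)=1$. Fix an integer $r>d/\alpha$. Let the $\zeta_{j\iota}$ be independent copies of a bounded variable whose moments of order less than $r$ are standard normal moments. Gauss–Hermite quadrature provides such a variable. Summing over all layers, including $\sharp$, define

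$$m(x)=\sum_j\{a_j^2-u_j(x)\}^{1/2}\,\Xi_j(x),\qquad \Xi_j(x)=\sum_\iota\zeta_{j\iota}\varphi(x/\sigma_j-\iota).\tag{13}$$

The field $\Xi_j$ has size 1 at scale $\sigma_j$. Since $|u_j|\le a_j^2/2$, the function $(a_j^2-u_j)^{1/2}-a_j$ has size $\gamma\theta/a_j$ at scale $h_j$. The $j$th term of (13) thus has $\alpha$-norm at most

$$C\{a_j\sigma_j^{-\alpha}+\gamma\theta a_j^{-1}h_j^{-\alpha}\}.$$

Because $(\rho_nh_*)^\alpha=\theta$, this is at most $C\gamma^{1/2}2^{-j\alpha/8}$ for $j\ge0$, and at most $C\gamma^{1/2}$ for $\sharp$. Hence every realization has $\|m\|_\alpha\le C\gamma^{1/2}\le L$.

*Replacement by normal coefficients.* Fix a design in $\Omega$. Each $\zeta_{j\iota}$ multiplies a vector $y\in\mathbb R^n$ with $|y|^2\le C\rho_n^{2\alpha}\log n$. At most $Cn\log n$ of these vectors are nonzero. The errors have covariance at least $I/2$.

Replacing one $\zeta_{j\iota}$ by a standard normal variable changes the law by at most $C|y|^r$ in TV. To see this, condition on the other coefficients, whiten the errors and project on the direction of the whitened $y$. Then expand the shifted normal density to order $r$ in $L_1$. The terms of order less than $r$ cancel.

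Replacing all coefficients in turn costs at most

$$Cn\log n\,(n^{-\alpha/d}\log^{1/2}n)^r=o(1).$$

*Covariances.* With normal coefficients, $\Xi_j$ has a covariance function $c_j$ with $c_j(x,x)=1$ and $|c_j|\le1$. It vanishes when $|x-y|_\infty>2\sigma_j$. Put

$$\Sigma^*_{ii'}=v^*(X_i)1(i=i')+\sum_ja_j^2c_j(X_i,X_{i'}).$$

On the diagonal, each $u_j$ in the error variance cancels against $-u_j$ in the variance of (13). Only $u_c(X_i)$ remains. Off the diagonal, layer $j$ changes $\Sigma^*_{ii'}$ by

$$\big[\{a_j^2-u_j(X_i)\}^{1/2}\{a_j^2-u_j(X_{i'})\}^{1/2}-a_j^2\big]\,c_j(X_i,X_{i'}).$$

The square bracket is at most $|u_j(X_i)|\vee|u_j(X_{i'})|$ in absolute value. The expected squared Frobenius norm of this change is therefore at most $Cn^2\sigma_j^d\int u_j^2$.

For the layer $\sharp$, this change is $\Lambda''$, and we obtain its bound in (12). For $j\ge0$, since $d\ge2$, the bound is at most

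$$C\gamma^2Nh_*2^{j(1-3d/4)}\le C\gamma^2Nh_*2^{-j/2}.$$

Such layers occur only if $h_*<w$, in which case $Nh_*=I_R$. The diagonal contributes $n\int u_c^2\le C\gamma^2I_R$. Let $\Lambda'$ be the sum of the diagonal term and the changes from the layers $j\ge0$. Minkowski's inequality gives its bound in (12).

The statements on vanishing entries follow from the supports of the layers. On $\Omega$, absolute row sums are at most $C\theta\log^2n$, which bounds the operator norms. ∎

**Lemma 4.** *Let $\Sigma^*\succeq I$ and the symmetric matrices $\Lambda_1,\ldots,\Lambda_M$ depend on the design. Suppose that $E\|\Lambda_l\|_F^2\le I_0$, that $\|\Lambda_l\|_{op}\le\epsilon\le1/8$ on $\Omega$, and that each entry is nonzero for at most two values of $l$. Then*

$$E\Big[1_\Omega\,\mathrm{TV}\Big\{\frac1M\sum_l\mathcal N(0,\Sigma^*+\Lambda_l),\ \mathcal N(0,\Sigma^*)\Big\}\Big]\le0.01+C\{I_0e^{CI_0}(M^{-1}+\epsilon^2)\}^{1/2}.$$

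*Proof.* Convolution with $\mathcal N(0,\Sigma^*-I)$ cannot increase TV, so we may take $\Sigma^*=I$. Replace $\Lambda_l$ by zero whenever $\|\Lambda_l\|_F^2>100I_0$. By Markov's inequality, this costs at most $0.01$ in expectation.

On $\Omega$, Gaussian integration shows that the chi-square divergence of the mixture from $\mathcal N(0,I)$ is $M^{-2}\sum_{l,l'}(e^{x_{ll'}}-1)$, where

$$x_{ll'}=-\tfrac12\log\det(I-\Lambda_l\Lambda_{l'})=\sum_{p\ge1}\frac{\operatorname{tr}\{(\Lambda_l\Lambda_{l'})^p\}}{2p}.$$

The $p$th trace is at most $100I_0\epsilon^{2p-2}$ in absolute value. Thus $|x_{ll'}|\le CI_0$ and $|x_{ll'}|\le|\operatorname{tr}(\Lambda_l\Lambda_{l'})|+CI_0\epsilon^2$. The condition on the entries gives

$$\sum_{l,l'}|\operatorname{tr}(\Lambda_l\Lambda_{l'})|\le\sum_{i,i'}\Big(\sum_l|(\Lambda_l)_{ii'}|\Big)^2\le2\sum_l\|\Lambda_l\|_F^2\le200MI_0.$$

To finish, use $e^x-1\le|x|e^{|x|}$ and bound TV by the square root of the chi-square divergence. ∎

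For small $\gamma$, the bound in Lemma 4 is at most $0.01+C\gamma+o(1)$ in either of the following situations:

$$I_0=C\gamma^2;\qquad\text{or}\qquad I_0=C\gamma^2\log n\ \text{ and }\ M^{-1}+\epsilon^2\le n^{-\eta}.\tag{14}$$

In the applications, $\eta$ does not depend on $\gamma$.

*Proof of the lower bounds in Theorems 1 and 2(iii).* Take $\theta=r_n(\lambda)$ with $\lambda=1$ or $\lambda=\log n$. Let $v^*=1$ and

$$v_\tau=1+\gamma\theta\chi\{1(t>\tau)-H_{\tau,w}\}.$$

Since $\theta=w^\beta$, this function satisfies (A.1) for small $\gamma$, with $\Delta=\gamma\theta$.

If $b<\rho_n$, apply Lemma 3 with $u''=\gamma\theta\chi(H_{\tau,e}-H_{\tau,w})$, which is zero when $w\le b$, and put $\Lambda_\tau=\Lambda'+\Lambda''$. If $b\ge\rho_n$, then $\pi=1$, and we take $m=0$, $\Sigma^*=I$ and $\Lambda_\tau=\operatorname{diag}\{v_\tau(X_i)-1\}$. In both cases, by (7),

$$E\|\Lambda_\tau\|_F^2\le C\gamma^2(I_R+I_P)\le C\gamma^2\lambda.$$

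Moreover, $\|\Lambda_\tau\|_{op}\le n^{-\eta}$ on $\Omega$, and an entry of $\Lambda_\tau$ vanishes unless one of its two design points has $|T-\tau|\le w$. The same construction with $v=1$ gives a prior with $\Delta=0$ whose mixture is within $o(1)$ of $\mathcal N(0,\Sigma^*)$.

For $\lambda=1$, use the single location $\tau=1/2$. Lemma 4, (14) and Le Cam's bound give risk at least $cr_n(1)$.

For $\lambda=\log n$, mix uniformly over locations spaced $4w$ apart in $[1/4,3/8]$. There are at least $n^\eta$ of them, and each matrix entry is nonzero for at most two. The same argument gives risk at least $cr_n(\log n)$.

Repeat this with locations in $[5/8,3/4]$. Both mixtures are within $0.01+C\gamma+o(1)$ of one reference law, and their locations are at least $1/4$ apart. Hence $\mathcal R_n(\Delta_0)\ge c$ whenever $\Delta_0\le\gamma r_n(\log n)$. ∎

*Proof of the lower bounds in Theorem 2(i) and (ii).* Put $\theta=\Delta_0/\gamma$ and

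$$v_\tau=1+\gamma\theta\chi(z)1(t>\tau).$$

If $\theta>1$, use $\chi\equiv1$. Then (A.1) holds with $\Delta=\Delta_0$.

With $m=0$, the Kullback–Leibler divergence between locations $\tau$ and $\tau'$ is at most a constant times $|\tau-\tau'|/\delta_n(\Delta_0)$. In cases (i) and (ii), $\delta_n(\Delta_0)\le1$. Two locations separated by a small multiple of $\delta_n(\Delta_0)$ therefore give $\mathcal R_n(\Delta_0)\ge c\delta_n(\Delta_0)$. This proves (i), and it proves (ii) when $b\ge\rho_n$.

It remains to prove (ii) when $b<\rho_n$. Take the constant $c$ of the theorem to be at most $\gamma$. Then $\theta\le r_R(\log n)$, so (8) applies. Put $\delta=1/(N\pi)$. We have $b\le\delta$ by (8), and $\delta\le w$ because $I_P\ge1$. In particular $e=b$.

For $|\tau-1/2|\le\delta$, apply Lemma 3 to $v_\tau$ with

$$v^*=1+\gamma\theta\chi H_{1/2,\delta},\qquad u''=\gamma\theta\chi(H_{\tau,b}-H_{1/2,\delta}).$$

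The reference $v^*$ is common to all these $\tau$ and need not satisfy (A.1). By (12),

$$E\|\Lambda''\|_F^2\le C\gamma^2N\pi\delta=C\gamma^2,\qquad E\|\Lambda'\|_F^2\le C\gamma^2Nh_*.$$

By (11), deleting $\Lambda''$ costs at most $C\gamma$ in expected TV.

Form one mixture from locations spaced $4b$ apart in $[1/2-\delta,1/2-\delta/2]$, and another from such locations in $[1/2+\delta/2,1/2+\delta]$. Each group contains at least one location. Within a group, each entry of $\Lambda'$ is nonzero for at most two locations.

If $\kappa\le0$, (8) gives the first situation in (14). If $\kappa>0$, (8) shows that each group has at least $cn^\eta$ locations, which gives the second situation. By Lemma 4, both mixtures are within $0.01+C\gamma+o(1)$ of the same reference law. Their locations are at least $\delta$ apart, so $\mathcal R_n(\Delta_0)\ge\delta/8$. Since $\theta\asymp\Delta_0$, this is the rate in (ii). ∎

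*Proof of the lower bounds in Proposition 1.* For (i), take $\theta=r_O(1)\vee r_P(1)$ and $J=0$. Compare $v=1$ with $v=1+u''$, where

$$u''=\gamma\theta\chi(z)\chi_0\{(t-1/2)/w\}.$$

If $b\ge\rho_n$, take $m=0$. The Kullback–Leibler divergence is then at most $C\gamma^2I_P=C\gamma^2$. If $b<\rho_n$, Lemma 3 applies with $u'=0$, because $w\ge b$. It gives $E\|\Lambda''\|_F^2\le C\gamma^2I_P=C\gamma^2$.

For (ii), take $\theta=n^{-4\alpha/(d+4\alpha)}$, so that $b<\rho_n$. Apply Lemma 3 with $v^*=1$, $u'=0$ and $u''\equiv\gamma\theta$. Then $E\|\Lambda''\|_F^2\le C\gamma^2n^2b^d\theta^2=C\gamma^2$.

In each case, Pinsker's inequality or (11) bounds the TV between the two mixtures by $C\gamma+o(1)$, while the target differs by $\gamma\theta$. Le Cam's bound completes the proof. ∎
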